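# Independence Models and Curved Exponential Families: An Undecidable Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm can decide whether a finite list of conditional independence statements defines a curved exponential family (CEF) for every choice of finite state spaces. The same holds for deciding whether the usual count of degrees of freedom always gives the dimension of the model. Both problems are undecidable already for a Bayesian network together with statements about one additional variable, where no log-linear interaction is constrained twice. From an integer polynomial we construct such a list. If the polynomial has no zero in nonzero integers, the model is always a CEF. Otherwise it is singular for all sufficiently large state spaces. We discuss the consequences for asymptotic model selection.

## 1 Introduction

An independence model is the set of strictly positive distributions that satisfy a list of conditional independence statements. When this set is a smooth manifold, the model is a curved exponential family. Likelihood ratio statistics then have chi-square limits, and Haughton's (1988) justification of the Bayesian Information Criterion (BIC) applies. Geiger and Meek (1998) began a classification of graphical models along these lines, which was continued by Geiger, Heckerman, King and Meek (2001). They showed that a multinomial Bayesian network without hidden variables is a CEF whatever the numbers of states, and they asked which of the more general semi-algebraic models are CEFs.

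Much is now known about this question for independence models. Bergsma and Rudas (2002) proved smoothness when the constraints fit a complete hierarchical marginal log-linear parameterization. Drton (2009) found smooth and non-smooth classes of chain graph models, and Evans and Richardson (2014) proved smoothness for acyclic directed mixed graphs. Forcina (2012) and Evans (2015) gave sufficient conditions beyond the hierarchical case. The familiar singular examples constrain one interaction in two different margins and are already singular at complete independence (see Colombi and Forcina, 2014). This suggests that smoothness might be read off the list by a combinatorial rule.

We show that there is no such rule. The set of lists that define a CEF for all state spaces is not recursively enumerable. Hence every sound and effective collection of sufficient conditions misses some smooth list. The lists in our construction are all smooth near the uniform distribution, and no variable is required to have a particular number of states.

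The closest earlier undecidability results concern the implication problem for conditional independence (Li, 2023; Kühne and Yashfe, 2022b). Their proofs use deterministic relations among variables, which strictly positive distributions cannot have. Our problem has a second difficulty: when the encoded equation has no solution, we must prove that the model is smooth at every point and for all state spaces.

Section 2 reduces smoothness, for a class of lists, to the linear independence of certain spaces of residuals. Section 3 encodes Diophantine equations by inclusions among subspaces of functions. Section 4 converts these inclusions into independence statements and proves the main result, Theorem 3. Section 5 turns to model selection.

## 2 Independence Models

In this section we fix terminology and give an exact criterion for smoothness in the class of models that we use.

### 2.1 Definitions

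A *list* is a finite set of statements $A\perp B\mid C$, where $A,B,C$ are disjoint subsets of a finite set $\mathcal V$ of variables. A list does not specify state spaces. Once each variable is given a finite state space with at least two states, the *model* of the list is the set of strictly positive distributions satisfying its statements.

The model is a *CEF* if it is a smooth embedded submanifold of the open probability simplex. In every case the model is semi-algebraic. It is therefore a stratified exponential family in the sense of Geiger and Meek (1998), and its *dimension* is the largest dimension of a stratum.

Write $|A|$ for the number of joint states of $A$, with $|\emptyset|=1$. The *nominal dimension* is obtained by subtracting the usual degrees of freedom of each statement:

$$d=|\mathcal V|-1-\sum_{A\perp B\mid C}(|A|-1)(|B|-1)|C| .$$

We use the same symbol for a variable and its value. For a positive distribution $p$, let

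$$\mathcal N(A\mid B)=\{h:\ h\text{ is a real function of }(A,B),\ \ E_p[h\mid B]=0\}.$$

This space has dimension $(|A|-1)|B|$ and a basis that depends smoothly on $p$. A *$j$-difference* of a function is the difference of its values at two configurations that differ only in the variable $j$.

### 2.2 Response lists

A *response list* concerns a variable $y$ and a set of other variables, called *covariates*. It is specified by

- a directed acyclic graph $G$ on the covariates;
- a set of covariates called *heads*, and for each head $j$ a set $K_j$ of other covariates.

We require that no two heads satisfy both $i\in K_j$ and $j\in K_i$.

The list has two parts. The first consists of the Markov statements of $G$: in a topological order, each covariate is independent of the earlier non-parents given its parents. The second consists of the statements

$$y\perp j\mid K_j\qquad\text{for every head } j .$$

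The statement $A\perp B\mid C$ constrains the interactions that lie in $A\cup B\cup C$ and meet both $A$ and $B$. The requirement on the sets $K_j$ ensures that a response list constrains no interaction twice.

Let $\mathcal B$ be the set of positive distributions of the covariates that are Markov to $G$. It is a connected manifold, parameterized by the conditional probability tables (Geiger and Meek, 1998).

Fix $p\in\mathcal B$. A *residual* of the head $j$ is an element of $\mathcal N(j\mid K_j)$. A *relation* at $p$ is a choice of one residual $h_j$ for each head such that

$$\sum_j h_j=0. \qquad (1)$$

The relation is *nontrivial* if some $h_j$ is nonzero. Since $p$ is positive, Eq. (1) holds at every configuration of the covariates.

**Theorem 1** *Fix a response list and state spaces. If no $p\in\mathcal B$ has a nontrivial relation, the model is a CEF of dimension $d$. Otherwise the model is not a CEF, and its dimension is at least $d+|y|-1-\dim\mathcal B$.*

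**Proof:** Use as coordinates the covariate distribution $p$ and the functions $\phi_i=\Pr(y=i\mid\text{covariates})$, $1\le i<|y|$. The statement $y\perp j\mid K_j$ says that $E[\phi_i\mid j,K_j]=E[\phi_i\mid K_j]$ for each $i$. Equivalently, each $\phi_i$ is orthogonal to $\mathcal N(j\mid K_j)$ in $L^2(p)$. Apart from the open positivity conditions, the model is therefore given by

$$p\in\mathcal B,\qquad \phi_i\in Q(p):=\Big(\sum_j\mathcal N(j\mid K_j)\Big)^{\perp}.$$

Let $k$ be the number of covariate configurations minus $\sum_j(|j|-1)|K_j|$. Then $d=\dim\mathcal B+(|y|-1)k$. We have $\dim Q(p)\ge k$, with equality exactly when $p$ has no nontrivial relation.

The points $p$ without a nontrivial relation form an open subset of $\mathcal B$. Over this subset the equations for $\phi$ are linear, with smooth coefficients and full row rank. So this part of the model is a manifold of dimension $d$, which proves the first claim.

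The uniform distribution belongs to this open subset. Indeed, of two distinct heads, one, say $j$, lies outside the set $K_i$ of the other. Then $h_i$ does not involve $j$, while $h_j$ averages to zero over $j$. Residuals of distinct heads are thus orthogonal under the uniform distribution.

Suppose now that $p_0$ has a nontrivial relation. The fiber of the model over $p_0$ is an open subset of a linear space of dimension at least $(|y|-1)(k+1)$. This gives the bound on the dimension.

The model also contains the connected set $\mathcal B\times\{\phi^0\}$, where $\phi_i^0=1/|y|$. If the model were a manifold, its dimension along this set would be $d$, as it is at the uniform distribution. But its tangent space at $(p_0,\phi^0)$ would contain the direct sum of the tangent spaces of $\mathcal B$ and of the fiber. That sum has dimension greater than $d$. □

As an example, take three covariates, a complete graph $G$, and the statements $y\perp a_1\mid a_2$, $y\perp a_2\mid a_3$ and $y\perp a_3\mid a_1$. The following lemma shows that there is no nontrivial relation. It is a linear form of the Markov chain argument that Evans (2015) uses for cyclic parameterizations. We write $\operatorname{osc}f=\max f-\min f$.

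**Lemma 1** *Let $n\ge3$, with indices taken modulo $n$. Suppose $g_i(a_i,a_{i+1})$ averages to zero over $a_i$ under a positive kernel $\kappa_i(a_i\mid a_{i+1})$. If $\sum_i g_i$ is constant, then every $g_i$ is zero.*

**Proof:** The $a_i$-differences of $g_i$ cancel those of $g_{i-1}$, so they do not depend on $a_{i+1}$. Hence $g_i=f_i(a_i)-(\kappa_if_i)(a_{i+1})$ for some $f_i$, and $f_{i+1}-\kappa_if_i$ is constant. By positivity, $\operatorname{osc}f_{i+1}\le\operatorname{osc}f_i$, with strict inequality unless $f_i$ is constant. Going around the cycle shows that every $f_i$ is constant. □

## 3 Subspace Systems

In this section we define an intermediate problem and encode Diophantine equations in it.

A *subspace system* has a set $x$ of *core* variables and unknowns $U_1,\dots,U_m$. It has one condition

$$U_i\subseteq\mathcal N(A_i\mid B_i) \qquad (2)$$

for each $i$, where $A_i$ and $B_i$ are disjoint subsets of $x$. It also has finitely many conditions of the form

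$$U_i\subseteq\sum_{k\in I}U_k . \qquad (3)$$

A *solution* consists of finite state spaces for the core, a positive distribution of $x$, and subspaces of functions of $x$ that satisfy these conditions, with $U_1\ne\{0\}$.

We may allow on the right of an inclusion any expression built from the unknowns and the spaces $\mathcal N(A\mid B)$ by sums and intersections. To return to the forms (2) and (3), introduce an unknown for each subexpression. Bound the unknown for a sum by the sum of the unknowns for its parts, and bound the unknown for an intersection by each of them. An unknown that has no condition (2) is given the bound $\mathcal N(x\mid\emptyset)$. This is harmless because all the functions involved have mean zero.

### 3.1 Matrix equations

Call an integer polynomial $P(t_1,\dots,t_l)$ *solvable* if it has a zero in nonzero integers. The existence of an integer zero of a polynomial is undecidable (Matiyasevich, 1993). Since every integer is a difference of two nonzero integers, solvability is undecidable as well.

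**Lemma 2** *From $P$ one can compute a finite system of equations in $X_1=I,X_2,\dots,X_q$, each of one of the forms*

$$X_i=X_j,\qquad X_k=X_i+X_j,\qquad X_k=X_jX_i, \qquad (4)$$

*that has a solution in real $n\times n$ matrices for some $n\ge1$ if and only if $P$ is solvable. The indices in each equation are distinct, and those in a product equation differ from 1.*

**Proof:** Take unknown matrices $T_i,R_i,S_i,H_i$ for $1\le i\le l$. Require that each $T_i$ commute with all the unknowns, that $P(T_1,\dots,T_l)=0$, and that

$$[H_i,R_i]=2R_i,\quad [H_i,S_i]=-2S_i,\quad [R_i,S_i]=H_i,\quad 4S_iR_i+(H_i+I)^2=T_i^2 .$$

The first three equations define a representation of $\mathfrak{sl}_2$. We use two standard facts (Humphreys, 1972, Section 7). Every nonzero finite-dimensional complex representation has a vector $v\neq0$ with $Rv=0$ and $Hv=\mu v$ for an integer $\mu\ge0$. For each such $\mu$ there is a real representation of dimension $\mu+1$ on which $4SR+(H+I)^2=(\mu+1)^2I$.

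Given a matrix solution, take a common complex eigenspace of the $T_i$, with eigenvalues $t_i$. It is invariant under all the unknowns. The first fact gives $t_i^2=(\mu_i+1)^2$, so the $t_i$ are nonzero integers, and $P(t)=0$.

Conversely, given such a zero, take the tensor product of the representations of dimensions $|t_1|,\dots,|t_l|$ and put $T_i=t_iI$.

To reach the form (4), move negative terms across and add $I$ to both sides of each equation. Then introduce new unknowns for intermediate results and for copies. □

### 3.2 From matrices to subspaces

We express matrix arithmetic by sums and intersections of subspaces. This device goes back to von Staudt and von Neumann, and Kühne and Yashfe (2022a) use a related encoding to prove undecidability for subspace arrangements. Here conditional expectations supply the bounds on dimensions that the encoding needs.

**Theorem 2** *From $P$ one can compute a subspace system that has a solution if and only if $P$ is solvable. When there is a solution, there is one in which $U_1$ contains a function with values in $\{-1,1\}$.*

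**Proof:** Start from Lemma 2. The core variables are $x_1,\dots,x_q,x',x''$, and we put $B=\{x_1,\dots,x_q\}$. The unknowns are $V_1,\dots,V_q,V',V'',D,W$, with $U_1=V_1$.

Write $V=\sum_kV_k$, $V_I=\sum_{k\in I}V_k$ and $V_{-I}=\sum_{k\notin I}V_k$. Impose, for all $k$,

$$V_k\subseteq\mathcal N(x_k\mid\emptyset),\qquad V'\subseteq\mathcal N(x'\mid\emptyset),\qquad V''\subseteq\mathcal N(x''\mid\emptyset), \qquad (5)$$

$$V'\subseteq V_k+\mathcal N(x_k\mid x'),\qquad V''\subseteq V_1+\mathcal N(x_1\mid x''), \qquad (6)$$

$$D\subseteq V\cap\big(V'+\mathcal N(x'\mid B)\big),\qquad W\subseteq V\cap\big(V''+\mathcal N(x''\mid B)\big), \qquad (7)$$

$$V_k\subseteq D+V_{-k},\qquad V_1\subseteq W+V_{-1}. \qquad (8)$$

Consider a solution of these conditions. By (5) the sum $V$ is direct.

If $g$ is a function of a set $C$ of variables and $g=f+h$ with $h\in\mathcal N(A\mid C)$, then $g=E[f\mid C]$. So each inclusion in (6) and (7) places one unknown inside a linear image of another. This gives

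$$\dim D\le\dim V'\le\dim V_k,\qquad \dim W\le\dim V''\le\dim V_1 .$$

By (8), $D$ projects onto each $V_k$, and $W$ projects onto $V_1$. These projections are therefore isomorphisms. With $n=\dim V_1\geq 1$, we can identify each $V_k$ with $\mathbb R^n$ so that

$$D=\{(v,\dots,v):v\in\mathbb R^n\},\qquad W=\{(X_1v,\dots,X_qv):v\in\mathbb R^n\} \qquad (9)$$

for matrices $X_k$ with $X_1=I$.

The projection of a subspace $Z\subseteq V$ to the coordinates in $I$ is the expression $\pi_IZ=(Z+V_{-I})\cap V_I$. For the three kinds of equation in (4) we add, respectively, the conditions

$$W\subseteq\pi_{ij}D+V_{-ij},\qquad W\subseteq\pi_{ik}D+\pi_{jk}D+V_{-ijk},$$

$$W\subseteq\big((\pi_{1j}W+\pi_{1i}D+\pi_{jk}D)\cap V_{ik}\big)+V_{-ik}.$$

Under (9), the first condition says $X_i=X_j$. The second says $X_k=X_i+X_j$, because $\pi_{ik}D+\pi_{jk}D$ consists of the vectors $(v,v',v+v')$ in coordinates $(i,j,k)$.

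In the third condition, the inner sum consists of the vectors $(v+v',\,v',\,X_jv+v'',\,v'')$ in coordinates $(1,i,j,k)$. Its intersection with $V_{ik}$ consists of the pairs $(v',X_jv')$. So the condition says $X_k=X_jX_i$. Thus a solution of the subspace system solves (4).

Conversely, let $X_1,\dots,X_q$ solve (4). Give each core variable the state space $\{-1,1\}^n$. Use the density

$$1+\varepsilon\sum_k x_k\cdot(x'+X_kx'')$$

relative to the uniform distribution, with $\varepsilon>0$ small. Let $V_k,V',V''$ be the spaces of linear functions of the respective variables. Identify $v\in\mathbb R^n$ with $v\cdot x_k\in V_k$, and define $D$ and $W$ by (9). Then

$$E[x_k\mid x']=\varepsilon x',\qquad E[x_1\mid x'']=\varepsilon x'',$$

$$E[v\cdot x'\mid B]=\varepsilon\sum_kv\cdot x_k,\qquad E[v\cdot x''\mid B]=\varepsilon\sum_k(X_kv)\cdot x_k .$$

These identities give (6) and (7). Each core variable is marginally uniform, which gives (5). The remaining conditions follow from (9) and (4). Finally, a coordinate of $x_1$ is a function in $V_1$ with values $\pm1$. □

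## 4 From Subspace Systems to Independence Models

In this section we construct, for each subspace system, a response list whose nontrivial relations yield solutions of the system. We then prove a converse for the solutions provided by Theorem 2.

Each unknown $U_i$ is represented by a series of modules. A *source* enforces (2), and *filters* enforce the conditions (3). An *amplifier* compensates for the contraction that forced all residuals to vanish in Lemma 1.

### 4.1 The construction

The core variables form a complete acyclic graph and have no other parents. None of them is a head. Each module has its own variables.

**Gates.** A gate has variables $\alpha,\delta,\nu,\omega$. The variables $\alpha$ and $\delta$ are roots, $\omega$ has the parent $\delta$, and $\nu$ has the parents $\alpha$ and $\delta$. All but $\delta$ are heads. There are two kinds of gate.

- In a *filter*, $K_\alpha=\{\delta,\nu\}\cup x$ and $K_\nu=\{\omega\}\cup x$.
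- In a *source of type $(A,B)$*, the core variables are additional parents of $\nu$. Here $K_\alpha=\{\delta,\nu\}\cup B$ and $K_\nu=\{\omega\}\cup A\cup B$.

**Amplifiers.** An amplifier has the variables $u,a_1,a_3,a_2,a_4,z,o$, in this order, and all are heads. The variables $u$ and $a_1$ are roots, and $a_3$ has the parent $a_1$. Each of the last four has all earlier variables of the amplifier as parents. The only constraint on their joint distribution is thus $u\perp\{a_1,a_3\}$. The conditioning sets contain $x$ and the following variables.

| head $j$ | $z$ | $u$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|---|---|
| $K_j\setminus x$ | $a_1,a_2,a_3,a_4$ | $z$ | $a_2,u$ | $a_3,u$ | $a_4,o$ | $a_1$ |

**The tap.** One further module consists of a single root $b$, which is a head.

**Links.** The variables $\omega$, $o$ and $b$ are the *outputs* of their modules. A *link* from an output $v$ to a variable $v'$ of another module is a new head $\ell$ with $K_\ell=\{v'\}\cup x$. For an output $v$, the set $K_v$ consists of $x$ and the links leaving $v$.

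The modules and links are arranged as follows.

1. For each $i$, form a series consisting of a source of type $(A_i,B_i)$, one filter for each condition (3) with $U_i$ on the left, and an amplifier. Link the output of each gate to the variable $\alpha$ or $z$ of the next module. Call the output of the amplifier $o_i$.
2. For the filter of a condition $U_i\subseteq\sum_{k\in I}U_k$, add a link from each $o_k$, $k\in I$, to its variable $\delta$.
3. Add a link from $o_1$ to $b$.
4. Add a link from $b$ to the variable $\alpha$ of each source.

The links in step 4 are *special*, and the others are *ordinary*. Order the links after all other covariates, with the special links last. The parents of an ordinary link are the earlier links and all module variables except the variables $\nu$ of the sources. The parents of a special link are all earlier covariates.

The graph is acyclic, and no two heads lie in each other's conditioning sets. We have therefore defined a response list.

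The non-core covariates, apart from the special links and the variables $\nu$ of the sources, are jointly independent of the core. Call a head *plain* unless it is $b$, a special link, or the variable $\alpha$ or $\nu$ of a source. For a plain head $j$ we have $x\subseteq K_j$, and $p(j\mid K_j)$ does not depend on $x$.

### 4.2 A relation yields a solution

Throughout this subsection the state spaces are arbitrary, $p\in\mathcal B$, and $(h_j)$ is a relation at $p$.

Let $\mathcal F$ be the space of real functions of the core. We regard each $h_j$ as an $\mathcal F$-valued function of the non-core covariates, and we let $\mathcal U_j\subseteq\mathcal F$ be the span of its values. A head $i$ is a *predecessor* of $j$ if $j\in K_i$.

**Lemma 3** *If $h_i=0$ for every predecessor $i$ of a head $j$, then $h_j=0$. If $j$ is plain, then $\mathcal U_j$ is contained in the span of the $j$-differences of its predecessors' residuals. In particular, $\mathcal U_j\subseteq\sum_{i:\,j\in K_i}\mathcal U_i$ for plain $j$.*

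**Proof:** By Eq. (1), each $j$-difference of $h_j$ is minus a sum of $j$-differences of the predecessors' residuals. Since $h_j$ has conditional mean zero,

$$h_j(j,K_j)=\sum_{j'}p(j'\mid K_j)\,\big[h_j(j,K_j)-h_j(j',K_j)\big].$$

This proves the first claim. If $j$ is plain, the weights do not depend on $x$, so the sum is a linear combination in $\mathcal F$ with scalar coefficients. □

We will also use the following observation. Let $\lambda$ be a linear functional on $\mathcal F$, and put $g_j=\lambda\circ h_j$. These are real functions of the non-core covariates, and $\sum_jg_j=0$. For plain $j$ we have $g_j\in\mathcal N(j\mid K_j\setminus x)$.

**Lemma 4** *In a source of type $(A,B)$, $\mathcal U_\omega\subseteq\mathcal N(A\mid B)$. In a filter, $\mathcal U_\omega\subseteq\mathcal U_\alpha\cap Z$, where $Z$ is the sum of the spaces $\mathcal U_\ell$ over the links entering $\delta$.*

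**Proof:** Consider a source. The variable $\delta$ occurs in Eq. (1) only in $h_\alpha$, so $h_\alpha$ does not depend on it. The variable $\nu$ occurs only in $h_\alpha$ and $h_\nu$. Their $\nu$-differences cancel, and so depend on none of $\alpha,\omega,A$. Thus, for some functions $f$ and $\psi$,

$$h_\alpha=f(\alpha,B)-\psi(\nu,B),\qquad h_\nu=\psi(\nu,B)-E[\psi\mid\omega,A,B].$$

We have $E[h_\alpha\mid\delta,B]=0$, and $\alpha$ is independent of $(\delta,x)$. Therefore $E[\psi\mid\delta,B]=E[f\mid B]$. Since $\omega\perp(\nu,x)\mid\delta$, also $E[\psi\mid\omega,B]=E[f\mid B]$, which does not depend on $\omega$.

The variable $\omega$ is independent of the core. It follows that the $\omega$-differences of $h_\nu$ are functions of $(A,B)$ with conditional mean zero given $B$. The head $\omega$ is plain and its only predecessor is $\nu$, so Lemma 3 gives the first claim.

In a filter, Lemma 3 gives $\mathcal U_\omega\subseteq\mathcal U_\nu\subseteq\mathcal U_\alpha$. Let $\lambda$ vanish on $Z$. Then $g_\ell=0$ for each link entering $\delta$, so $g_\alpha$ does not depend on $\delta$. The argument for a source now applies to $g_\alpha$ and $g_\nu$ with $A=B=\emptyset$. It shows that the $\omega$-differences of $g_\nu$ vanish. As $\lambda$ was arbitrary, the $\omega$-differences of $h_\nu$ lie in $Z$. Lemma 3 gives $\mathcal U_\omega\subseteq Z$. □

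**Lemma 5** *Let $\ell$ be the link entering an amplifier. Then $\mathcal U_j\subseteq\mathcal U_\ell$ for all seven heads $j$ of the amplifier.*

**Proof:** Let $\lambda$ vanish on $\mathcal U_\ell$, and write $a=(a_1,\dots,a_4)$. Since $g_\ell=0$, the variables $z,u,a$ occur only in $g_z$, $g_u$ and the $g_{a_i}$. The sum of these six terms is therefore a function of $o$ alone. We show that all six vanish.

The $z$-differences of $g_z$ and $g_u$ cancel, so they depend on neither $a$ nor $u$. Together with the conditions on the means, this gives functions $f$ and $\psi$ with

$$g_z=f(z)-E[f\mid a],\qquad g_u=\psi(u)-f(z),\qquad f(z)=E[\psi\mid z].$$

Consequently

$$\psi(u)-E[f\mid a]+g_{a_1}(a_1,a_2,u)+g_{a_2}(a_2,a_3,u)+g_{a_3}(a_3,a_4,o)+g_{a_4}(a_4,a_1) \qquad (10)$$

depends only on $o$.

Fix $a_4$ and $o$. For each value of $u$, average (10) over $(a_1,a_2,a_3)$ with the weights

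$$p(a_3)\,p(a_2\mid a_3,u)\,p(a_1\mid a_2,u).$$

The terms $g_{a_1}$ and $g_{a_2}$ average to zero. Because $a_3\perp u$, these weights give $a_2$ the law $p(a_2\mid u)$. They therefore give $a_1$ the law $p(a_1\mid u)=p(a_1)$. So the averages of $g_{a_3}$ and $g_{a_4}$ do not depend on $u$.

It follows that $\psi(u)$ is a constant plus an average of values of $f$. Hence $\operatorname{osc}\psi\le\operatorname{osc}f$. But $f=E[\psi\mid z]$, and positivity gives $\operatorname{osc}f<\operatorname{osc}\psi$ unless $\psi$ is constant. Thus $\psi$ is constant and $g_z=g_u=0$.

For each fixed $(u,o)$, Lemma 1 now shows that all the $g_{a_i}$ vanish. This proves the claim for six heads. It follows for $o$ by Lemma 3, because the only predecessor of $o$ is $a_3$. □

**Proposition 1** *If the response list has a nontrivial relation for some state spaces and some $p\in\mathcal B$, then the subspace system has a solution.*

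**Proof:** Use the distribution of the core under $p$, and put $U_i=\mathcal U_{o_i}$. By Lemmas 3–5, $U_i\subseteq\mathcal U_\omega$ for every gate in the $i$th series. Applied to the source, Lemma 4 gives (2). A link $\ell$ leaving $o_k$ has $\mathcal U_\ell\subseteq U_k$, so Lemma 4 applied to the filters gives (3).

Suppose that $U_1=\{0\}$, that is, $h_{o_1}=0$. By Lemma 3 the residuals vanish, in turn, at the link to $b$, at $b$, at the special links, and along every series up to the link entering its amplifier. By Lemma 5 they vanish in every amplifier, and then they vanish at the remaining links. The relation would be trivial. □

### 4.3 A solution yields a relation

We first show that an amplifier can have arbitrarily large gain. The proof uses the sign identity behind the inequality of Clauser, Horne, Shimony and Holt (1969).

**Lemma 6** *For arbitrarily large $\Gamma$ there is a positive distribution of the amplifier with the following properties. Each variable is uniform on $\{-1,1\}$, and $u\perp\{a_1,a_3\}$. Moreover, $z-\Gamma o$ is a sum of elements of the spaces $\mathcal N(j\mid K_j\setminus x)$ for $j=z,u,a_1,\dots,a_4$.*

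**Proof:** Put $e_1=a_1a_2$, $e_2=a_2a_3$, $e_3=a_3a_4$ and $e_4=-a_4a_1$. Their product is $-1$. So three of them equal the sign $w=\frac12\sum_ie_i$, and the remaining one, with index $J$, equals $-w$. The map $a\mapsto(a_1,w,J)$ is a bijection.

Let $1/3<\rho<1$. Take $a_1,w,J$ independent, with $a_1$ and $w$ uniform and $\Pr(J=i)=(1-\rho)/2$ for $i=1,2,3$. Given $a$, let $z,u,o$ be independent signs with mean $\rho w$. This distribution is positive. Since $a_3=a_1e_1e_2$ is a function of $(a_1,J)$, we have $u\perp\{a_1,a_3\}$.

Each single $a_i$ is independent of $(w,J,z,u,o)$. Therefore

$$E[e_1\mid a_2,u]=E[e_2\mid a_3,u]=\rho^2u,\qquad E[e_3\mid a_4,o]=\rho^2o,\qquad E[e_4\mid a_1]=0 .$$

Also $E[z\mid a]=\rho w$ and $E[u\mid z]=\rho^2z$. So the left side of the identity

$$(z-\rho w)+\frac\rho2\Big[(e_1-\rho^2u)+(e_2-\rho^2u)+(e_3-\rho^2o)+e_4\Big]+\rho^3(u-\rho^2z)=(1-\rho^5)z-\frac{\rho^3}{2}\,o$$

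is a sum of the required kind. Divide by $1-\rho^5$. The gain $\Gamma=\rho^3/(2(1-\rho^5))$ tends to infinity as $\rho\to1$. □

**Proposition 2** *Suppose the subspace system has a solution in which $U_1$ contains a function $\chi$ with values $\pm1$. Then there is $r_0$ such that, whenever every covariate has at least $r_0$ states, some $p\in\mathcal B$ has a nontrivial relation.*

**Proof:** Give the core its distribution in the solution. Choose $s\ge\max_i\dim U_i$, and let $F_i\in\mathcal F^s$ be a vector of functions that span $U_i$. Scale $F_i$ so that the absolute values of its components sum to at most $1/3$ at every $x$.

The tap, and the variables $\alpha$ and $\nu$ of each source, take values in $\{-1,1\}$. All other module variables take values in $\{-1,1\}^s$. A link has the state space of the variable it enters. Densities below are relative to uniform distributions. We specify the distribution piece by piece, and record a sum of residuals for each piece.

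*Gates and the tap.* The variables $\alpha$, $\delta$ and $b$ are uniform. Given $\delta$, the coordinates of $\omega$ are independent with mean $\delta/3$.

In the source of the $i$th series, give $\nu$ the conditional density $1+\nu(\alpha/3+F_i\cdot\delta)$. Since $E[F_i\mid B_i]=0$, we have $E[\alpha\mid K_\alpha]=\nu/3$. Also $E[\nu\mid K_\nu]=F_i\cdot\omega/3$. Hence

$$\alpha-\tfrac19F_i\cdot\omega \qquad (11)$$

is a sum of residuals of $\alpha$ and $\nu$.

In a filter, let the coordinates of $\nu$ be conditionally independent with mean $(\alpha+\delta)/3$. Then $E[\alpha\mid K_\alpha]=(3\nu-\delta)/8$ and $E[\nu\mid K_\nu]=\omega/9$. For any $F\in\mathcal F^s$, it follows that

$$F\cdot\big(\alpha+\tfrac18\delta-\tfrac1{24}\omega\big) \qquad (12)$$

is a sum of residuals of $\alpha$ and $\nu$.

*Amplifiers.* In each amplifier use $s$ independent copies of the distribution in Lemma 6, all with the same gain $\Gamma$. For any $F\in\mathcal F^s$, we obtain the sum of residuals

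$$F\cdot(z-\Gamma o). \qquad (13)$$

*Ordinary links.* Let $\ell$ lead from $v_\ell$ to $v'_\ell$. Conditionally on the modules and the core, give the ordinary links the joint density

$$1+\sum_\ell \ell\cdot(M_\ell v_\ell+\varepsilon v'_\ell),$$

where the matrices $M_\ell$ are chosen below. Fix $\varepsilon>0$, independently of $\Gamma$, so that this density is positive whenever all matrix entries are at most $\varepsilon$ in absolute value. Take also $\varepsilon<1/(2m)$.

The two ends of a link are uniform and independent. Thus $E[\ell\mid K_\ell]=\varepsilon v'_\ell$. For an output $v\ne b$ we have $E[v\mid K_v]=\sum M_\ell^{\mathsf T}\ell$, the sum being over the links leaving $v$. For any $F\in\mathcal F^s$, it follows that

$$F\cdot v-\varepsilon\sum_{\ell\text{ leaving }v}(M_\ell F)\cdot v'_\ell \qquad (14)$$

is a sum of residuals of $v$ and these links.

*Special links.* Let $\ell_i$ enter the variable $\alpha_i$ of the $i$th source. Conditionally on all other covariates, give the special links the joint density $1+\varepsilon\sum_i\ell_i(\chi b+\alpha_i)$. Then $E[b\mid K_b]=\varepsilon\chi\sum_i\ell_i$ and $E[\ell_i\mid K_{\ell_i}]=\varepsilon\alpha_i$. Since $\chi^2=1$,

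$$\chi b-\varepsilon^2\sum_i\alpha_i \qquad (15)$$

is a sum of residuals of $b$ and the special links. The residual of $b$ in this sum is nonzero.

The distribution just defined is positive and Markov to $G$. It remains to choose the matrices so that the recorded sums cancel.

Put $M_\ell=\varepsilon I$ for the links within each series. Start from (15) and proceed along each series, adding the multiples of (11), (14), (12) and (13) that cancel the term left by the preceding step. The total is

$$\chi b+\sum_{\text{filters}}c_\delta\,F_{i(\delta)}\cdot\delta-\Gamma\sum_kc_k\,F_k\cdot o_k . \qquad (16)$$

Here $i(\delta)$ is the series containing the filter. The constants $c_\delta$ and $c_k$ are positive and do not depend on $\Gamma$.

For each $k$, add (14) with $v=o_k$ and $F=\Gamma c_kF_k$. This cancels the last sum in (16). The term of a filter for the condition $U_i\subseteq\sum_{k\in I}U_k$ cancels if

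$$\varepsilon\Gamma\sum_{k\in I}c_kM_{o_k\to\delta}F_k=c_\delta F_i ,$$

where a link is named by its ends. The term $\chi b$ cancels if $\varepsilon\Gamma c_1M_{o_1\to b}F_1=\chi$.

These equations are solvable because (3) holds and $\chi\in U_1$. Each matrix occurs in only one equation, and the entries can be taken to be $O(1/\Gamma)$. For large $\Gamma$ they are at most $\varepsilon$ in absolute value. The total is then zero. The residual of $b$ comes only from (15), so the relation is nontrivial.

Finally, let $r_0$ be the largest number of states used. Given larger state spaces, map each one onto the state space used above. Split each old state at random among its preimages, with positive probabilities and independently for each variable. The new distribution is positive and Markov to $G$, and the old residuals form a nontrivial relation for it. □

### 4.4 The classification is undecidable

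**Theorem 3** *There is an algorithm that converts an integer polynomial $P$ into a response list with the following properties.*

*(a) If $P$ is not solvable, then for every choice of state spaces the model is a CEF of the nominal dimension $d$.*

*(b) If $P$ is solvable, there is $r_0$ such that the model is not a CEF whenever every covariate has at least $r_0$ states. For any such covariate state spaces, the dimension of the model minus $d$ tends to infinity with $|y|$.*

**Proof:** Apply the construction of Section 4.1 to the system of Theorem 2. If $P$ is not solvable, Proposition 1 excludes nontrivial relations for all state spaces. If $P$ is solvable, Proposition 2 provides one for all sufficiently large state spaces. Both claims now follow from Theorem 1. □

**Corollary 1** *Each of the following properties of a list is undecidable, even among response lists, and the lists that have it are not recursively enumerable:*

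1. *the model is a CEF for all state spaces;*
2. *the model is a CEF for infinitely many $r$, when every variable has $r$ states;*
3. *the model has the nominal dimension for all state spaces.*

*Moreover, no computable function of the list bounds the number of states needed to exhibit a failure of property 1.*

**Proof:** For the lists of Theorem 3, each property holds exactly when $P$ is not solvable. The solvable polynomials are recursively enumerable but not decidable, so their complement is not recursively enumerable.

For fixed state spaces, the existence of a nontrivial relation is a first-order statement about real numbers. It is decidable by Tarski's theorem. A computable bound on the number of states would therefore decide property 1 for response lists. □

The constraints of a response list set marginal log-linear parameters with distinct effects to zero. If every complete marginal log-linear parameterization were smooth, as Evans (2015) conjectured, every response list would define a CEF. Corollary 1 shows that not all of them do, and that no computable condition separates those that do from those that do not.

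## 5 Asymptotic Model Selection

For a sample of size $N$, BIC approximates the log marginal likelihood by the maximized log-likelihood minus $(d/2)\log N$. In case (a) of Theorem 3, the model is a CEF of dimension $d$. Under the regularity assumptions of Haughton (1988), the error is then $O_p(1)$ for data drawn from any distribution in the model.

In case (b) the approximation itself can fail. Choose state spaces for which the model has dimension $d'>d$, and draw the data from a point of a stratum of dimension $d'$. By the frontier condition, the model coincides with this stratum near that point. Suppose the prior has a continuous positive density there with respect to the volume of the stratum. The Laplace approximation then gives the penalty $(d'/2)\log N$. So BIC with the nominal dimension overstates the log marginal likelihood by

$$\tfrac12(d'-d)\log N+O_p(1),$$

and $d'-d$ can be arbitrarily large. Likewise, the chi-square limit of the likelihood ratio test against the saturated model has $d'-d$ fewer degrees of freedom than the nominal count. Near the uniform distribution the model is a manifold of dimension $d$ in both cases, so a rank computation there cannot tell them apart.

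These results concern classifications that hold for all state spaces, as the classification of Bayesian networks does. For one fixed choice of state spaces, the dimension can be computed in principle by quantifier elimination, whose statistical uses are described by Geiger and Meek (1999). Restricted classes of lists, such as those given by a single graph, can also have effective criteria. We leave open whether one can decide, for an arbitrary list, that the model is smooth at the uniform distribution for all state spaces.
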